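# OPTIMALITY OF THE ADAPTIVE LONG STEP ALGORITHM AMONG MONOTONE INTERIOR POINT METHODS FOR HALVING THE DUALITY GAP

Claude

*Autonomous unpublished manuscript*

For $\tau\ge2$, Salahi's adaptive long step algorithm halves the duality gap in $O(n\tau)$ iterations from any point of the large neighborhood $\mathcal N_\infty^-(1/\tau)$. Its steps are monotone: no product $x_is_i$ increases anywhere along a step. We prove that this property alone forces the bound. For $1\le\tau\le 2^n/n$ we construct a linear optimization problem and a starting point in that neighborhood from which halving the gap takes $\Omega(n\tau)$ monotone straight steps between strictly feasible points. Directions and step sizes are otherwise arbitrary, and the iterates may leave the neighborhood. Conversely, we show nonconstructively that $\lfloor n\tau\rfloor+1$ monotone steps always suffice for any accuracy. If the products may rise $\nu$ times as fast as the gap falls, in relative terms, the worst-case number of steps has order $n\tau/(1+\nu)^2$ in the same range of $\tau$, up to an additive $O(\log(2+\nu))$.

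*Keywords:* linear optimization, interior point methods, long step algorithms, large neighborhood, lower bounds

*Classification:* 90C05, 90C51

## 1. INTRODUCTION

We study the pair of linear optimization problems

$$\text{(P)}\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad \text{(D)}\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in R^{m\times n}$ has rank $m$. Let $\mathcal F^0$ be the set of feasible triples $z=(x,y,s)$ with $x,s>0$. We assume the interior point condition (IPC), that is, $\mathcal F^0\ne\emptyset$. We write $xs$ for the componentwise product, $e$ for the vector of ones, $g=g(z)=x^Ts$ for the duality gap, and $\mu_g=g/n$. We use the following standard fact on weighted centers [7, 12]: *under the IPC, the map $z\mapsto xs$ is a homeomorphism from $\mathcal F^0$ onto $R^n_{++}$.*

A long step algorithm moves along the solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu e-xs \tag{1}$$

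and keeps its iterates in

$$\mathcal N_\infty^-(\gamma)=\{z\in\mathcal F^0: xs\ge\gamma\mu_g e\}.$$

For $\gamma=1$ this set is the central path. The Adaptive Algorithm of Salahi [13] has one parameter $\tau>1$. It sets $\gamma=1/\tau$, takes the longest admissible step, and chooses $\mu$ as the smaller root of $\mu_g/\mu+\log(\mu/\mu_h)=\tau$, where $\mu_h$ is the geometric mean of $xs$.

By Lemmas 2.3 and 2.4 and Theorem 2.7 of [13], we have $\mu\le\mu_g/\tau$, and the step size $\alpha$ is at least $2(\tau-1)/(\tau^2n)$. An iteration multiplies the gap by $1-\alpha+\alpha\mu/\mu_g$. (The last sign is reversed in the proof of Theorem 2.8 of [13], which does not affect that theorem.) Hence

$$g(z^{k+1})\le\Big(1-\frac1{2n\tau}\Big)g(z^k)\qquad\text{for }\tau\ge2. \tag{2}$$

We ask how far the factor $n\tau$ can be reduced. The choice $\gamma=1/\tau$ puts the target $\mu$ at or below every product $x_is_i$, so the right hand side $\mu e-xs$ is nonpositive. We keep only this feature of the algorithm, and also allow it to be relaxed. For $\nu\ge0$, call a step from $z\in\mathcal F^0$ to $z'=z+\Delta z\in\mathcal F^0$ **$\nu$-monotone** if

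$$\frac{\Delta x_i}{x_i}+\frac{\Delta s_i}{s_i}\le\nu\Big(1-\frac{g(z')}{g(z)}\Big),\qquad i=1,\dots,n. \tag{3}$$

For $\nu=0$ this reads $s\Delta x+x\Delta s\le0$, and we call the step **monotone**. A polygonal path made of such steps is a $\nu$-monotone path. The primal-dual affine scaling direction [9] and the Dikin-type direction [6] also give monotone steps.

For starting points in $\mathcal N_\infty^-(1/\tau)$ we prove the following.

- If $n\tau\le2^n$, halving the gap can require $\Omega(n\tau/(1+\nu)^2)$ steps on every $\nu$-monotone path (Theorem 2.5). This holds even for a method that knows the optimal solution. If $\nu$ is fixed, $\tau\le n$ and $n$ is large, three equality constraints suffice.
- On every problem, any positive accuracy is reached by some monotone path with $\lfloor n\tau\rfloor+1$ steps, and by some $\nu$-monotone path with $O(n\tau/(1+\nu)^2+\log(2+\nu))$ steps (Theorem 3.2). This is an existence result, not an algorithm.

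The closest earlier work is that of Todd and Ye [14], who showed that a broad class of long step primal-dual algorithms can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Redundant Klee–Minty cubes [5] led to the bound $n^{1/2-\varepsilon}$ for a predictor-corrector algorithm [10]. Powell [11] proved a linear lower bound for one particular primal method, Karmarkar's algorithm.

The exponential bound of [2] and the straight line complexity of [3] count segments that lie in a large neighborhood. That count gives nothing for halving the gap, because the segment from a central point to an optimal solution stays in $\mathcal N_\infty^-(1/2)$ until the gap is halved.

Our examples borrow three known devices: repeated constraints [5], polygons approximating a smooth curve [11], and repeated folding [4], in the form used by Yarotsky [15] to approximate the square function.

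We close this section with the basic properties of (3).

**Lemma 1.1.** (a) A $\nu$-monotone step does not increase the gap.

(b) A step is $\nu$-monotone if and only if each function $x_is_ig^\nu$ is nonincreasing along it. In particular, every part of a $\nu$-monotone step is $\nu$-monotone.

(c) Let $z\in\mathcal N_\infty^-(\gamma)$ and $\mu=\sigma\mu_g$ with $0\le\sigma<1$. Every step of positive size along the solution of (1) that ends in $\mathcal F^0$ is $\nu$-monotone with $\nu=\max\{\sigma/\gamma-1,0\}/(1-\sigma)$. In particular, the steps of the Adaptive Algorithm are monotone.

*Proof.* Since $\Delta x^T\Delta s=0$, the gap is affine along a step. Multiplying (3) by $x_is_i$ and summing gives $(1+\nu)(g(z')-g(z))\le0$, which is (a).

The function $\log x_i+\log s_i+\nu\log g$ is concave along the step. It is therefore nonincreasing exactly when its initial derivative is nonpositive, and this condition is (3). This proves (b).

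In (c), for step size $\alpha$, the left side of (3) is $\alpha(\mu/(x_is_i)-1)\le\alpha(\sigma/\gamma-1)$, while $1-g(z')/g(z)=\alpha(1-\sigma)$. □

## 2. LOWER BOUND FOR MONOTONE ALGORITHMS

Throughout this section $\tau\ge1$, $\nu\ge0$, and

$$h=\frac1{2(1+\nu)},\qquad H=\frac{\sqrt{n\tau}}{10}.$$

Our examples force one pair $(x_*,s_*)$ to swing back and forth many times. Each swing lowers the product $x_*s_*$, and a lower product makes the next swing longer on a logarithmic scale. The first lemma shows that $R$ swings therefore cost at least of order $R^2$ steps.

**Lemma 2.1.** Consider a $\nu$-monotone path $z^0,\dots,z^K$ with $g(z^K)\ge(1-h)g(z^0)$.

(a) Every point of the path satisfies $xs\le2x^0s^0$.

(b) Let $*$ be an index with $x_*^0s_*^0\le1$, and let $R\ge1$. Suppose that the path visits points $\bar z^1,\hat z^1,\dots,\bar z^R,\hat z^R$ in this order and that $\bar x_*^j\hat s_*^j\ge6$ for all $j$. Then $K\ge R^2/12$.

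*Proof.* Put $g_0=g(z^0)$. By Bernoulli's inequality, on the whole path

$$(g/g_0)^\nu\ge(1-h)^{1+\nu}\ge\tfrac12. \tag{4}$$

Together with Lemma 1.1(b), this gives (a).

For (b), define

$$\beta(z)=1-\log\big(x_*s_*(g/g_0)^\nu\big).$$

This function is nondecreasing along the path and is at least 1 there. Put $\beta_j=\beta(\bar z^j)$ for $j\le R$, and $\beta_{R+1}=\beta(\hat z^R)$. From (4) and $\log3>1$ we get

$$\log\frac{\hat s_*^j}{\bar s_*^j}=\log\frac{\bar x_*^j\hat s_*^j}{\bar x_*^j\bar s_*^j}\ge\beta_j. \tag{5}$$

The vertices of the path cut the portion from $\bar z^j$ to $\hat z^j$ into $k_j$ pieces, each of them a $\nu$-monotone step. There are $K-1$ intermediate vertices, so $\sum_j(k_j-1)\le K-1$.

Take a piece from $z$ to $z'$ on which $s_*$ increases, and put $\lambda=\Delta s_*/s_*$ and $\ell=\log(1+\lambda)>0$. By (3),

$$\lambda\le\nu h-\Delta x_*/x_*<\tfrac32,$$

so $\ell<1$. Using $\log t\le t-1$ and then (3), we also have

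$$\beta(z')-\beta(z)\ge-\frac{\Delta x_*}{x_*}+\nu\Big(1-\frac{g(z')}{g(z)}\Big)-\ell\ge\lambda-\ell\ge\frac{\ell^2}2.$$

By (5), the numbers $\ell$ in the $j$th portion sum to at least $\beta_j$. Hence $\beta_j\le k_j$, and the Cauchy–Schwarz inequality gives $\beta_{j+1}\ge\beta_j+\beta_j^2/(2k_j)$. It follows that

$$\frac1{\beta_j}-\frac1{\beta_{j+1}}\ge\frac1{2k_j+\beta_j}\ge\frac1{3k_j}.$$

Summing gives $\sum_j1/k_j\le3$, and so $\sum_jk_j\ge R^2/3$. Therefore

$$K\ge\frac{R^2}3-R+1=\frac{R^2}{12}+\Big(\frac R2-1\Big)^2. \qquad □$$

In both examples, one component of $y$ is called $p$, and (D) contains $n-n_1$ copies of the constraint $p\ge0$. The sum of the corresponding primal variables is denoted by $X$. The other $n_1$ constraints and their products $x_is_i$ are called *inner*. Thus $g$ equals $pX$ plus the sum of the inner products. The next lemma lists what an example has to provide.

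**Lemma 2.2.** Suppose that such a problem satisfies the IPC, $n_1<n$ and $n_1\le100H$. Suppose also that there are a number $\theta\ge1$ and an inner index $*$ such that the following hold at every $z\in\mathcal F^0$ with $g\le n\tau$ and all inner products at most 2:

- (A) $|X/100-p|\le\theta$;
- (B) $x_*\ge18$ if $p$ is an even integer, and $s_*\ge1/3$ if $p$ is an odd integer.

Let $z^0$ be the point whose inner products equal 1 and whose other products equal $(n\tau-n_1)/(n-n_1)$. Then $z^0\in\mathcal N_\infty^-(1/\tau)$. If $hH\ge24\theta$, every $\nu$-monotone path from $z^0$ that halves the gap has at least $(hH)^2/768$ steps.

*Proof.* The point $z^0$ exists by the fact on weighted centers. Its gap is $n\tau=100H^2$ and its smallest product is 1, so it lies in $\mathcal N_\infty^-(1/\tau)$.

Cut the path at the first point where $g=(1-h)n\tau$. By Lemma 2.1(a), properties (A) and (B) hold up to this point. At $z^0$,

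$$100H^2=pX+n_1\le100p(p+\theta)+100H.$$

Thus $(p+\theta)^2\ge H^2-H\ge(H-1)^2$, and $p\ge H-2\theta$. At the cut point, $100(1-h)H^2\ge pX\ge100p(p-\theta)$, which gives

$$p\le\sqrt{1-h}\,H+\theta\le(1-h/2)H+\theta.$$

So $p$ crosses, from above, an interval of length $hH/2-3\theta$. An interval of length $L$ contains at least $(L-3)/2$ intervals $[2j-1,2j]$ with integer $j$. Their number here is therefore

$$R\ge hH/4-3\theta\ge hH/8.$$

By continuity, the first visits of $p$ to their endpoints occur in decreasing order of the endpoints. By (B), these visits satisfy the hypothesis of Lemma 2.1(b), which gives the bound. □

The first example has three equality constraints.

**Lemma 2.3.** If $n\tau\ge10^7$ and $\tau\le n$, there is a problem with $m=3$ that satisfies the suppositions of Lemma 2.2 with $\theta=\sqrt H/3$.

*Proof.* Note that $H>316$. Let $N=\lceil2H\rceil$ and $y=(p,q,v)$. Problem (D) maximizes $-50q$, and its inner constraints are

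$$s_j=q-2jp+j^2-(-1)^jv\ge0\quad(j=0,\dots,N),$$

$$s_*=\tfrac14+v\ge0,\qquad s_\circ=\tfrac14-v\ge0.$$

Here $n_1=N+3\le2H+4$. This is less than $100H$, and less than $n$ because $H\le n/10$. The equations of (P) are

$$\sum_{j=0}^Nx_j=50,\qquad X=2\sum_{j=0}^Njx_j,\qquad x_*-x_\circ=\sum_{j=0}^N(-1)^jx_j. \tag{6}$$

They have rank 3 and a positive solution with all $x_j$ equal. The point $(p,q,v)=(1,2,0)$ is strictly feasible for (D), so the IPC holds.

Take $z\in\mathcal F^0$ with $g\le n\tau$ and inner products at most 2. Let $\bar p=\min\{p,N\}$, and let $k\in\{0,\dots,N\}$ be nearest to $p$. Since $|v|<1/4$,

$$s_j>s_j-s_k\ge(p-j)^2-(p-k)^2-\tfrac12\ge(\bar p-j)^2-\tfrac34. \tag{7}$$

By (6), $X/100$ is the mean of $j$ under the weights $x_j/50$. Hence

$$\Big(\frac X{100}-\bar p\Big)^2\le\frac1{50}\sum_jx_j\Big(s_j+\frac34\Big)\le\frac{N+1}{25}+\frac34\le\frac H9.$$

If $p>N$, then $g>pX>100N(N-\theta)\ge200H^2$, contrary to $g\le n\tau$. Thus $\bar p=p$, and (A) holds.

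If $p=k$ is an integer, (7) gives $s_j\ge(j-k)^2-\frac12\ge(j-k)^2/2$ for $j\ne k$. Therefore

$$\sum_{j\ne k}x_j\le8\sum_{i\ge1}i^{-2}<14,$$

and (6) yields $(-1)^k(x_*-x_\circ)>22$. For even $k$ we get $x_*>22$. For odd $k$ we get $x_\circ>22$, so $s_\circ<1/11$ and $s_*=\frac12-s_\circ>\frac13$. This is (B). □

To reach exponentially large $\tau$, we replace the $N+1$ facets by about $\log_2N$ folds.

**Lemma 2.4.** If $10^7\le n\tau\le2^n$, there is a problem with $m\le1+\frac12\log_2(n\tau)$ that satisfies the suppositions of Lemma 2.2 with $\theta=2$.

*Proof.* Choose the integer $d$ with $2H\le2^d<4H$, and put $N_l=2^{d-l}$ for $l\ge0$. Let $y=(p_0,\dots,p_{d+1})$ and $p=p_0$. Problem (D) maximizes

$$50\Big(\sum_{l=1}^{d+1}N_lp_l-N_0p_0\Big),$$

and its inner constraints are

$$s_l^+=p_l-p_{l+1}\ge0,\qquad s_l^-=N_l-p_l-p_{l+1}\ge0\qquad(l=0,\dots,d).$$

The index $*$ is that of $s_d^+$. We have $n_1=2d+2<\log_2(64H^2)<n$ and $n_1\le2^{d+1}<8H$. The number $m=d+2$ obeys the stated bound, and $A$ has rank $m$ because the slacks determine $y$.

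With $x_{d+1}^\pm=0$, the equations of (P) are

$$X+x_0^+-x_0^-=50N_0,\qquad x_l^++x_l^-=50N_{l+1}+x_{l+1}^+-x_{l+1}^-\quad(l=0,\dots,d).$$

Put $\xi_l=N_{l+1}-(x_l^+-x_l^-)/100$, so that $\xi_{d+1}=1/4$. The equations become

$$X=100\xi_0,\qquad x_l^-=50(\xi_l-\xi_{l+1}),\qquad x_l^+=50(N_l-\xi_l-\xi_{l+1}). \tag{8}$$

Any choice $\frac12>\xi_0>\dots>\xi_{d+1}=\frac14$, together with $p_l=\xi_l$, shows that the IPC holds.

Now take $z\in\mathcal F^0$ with $g\le n\tau$ and inner products at most 2. If $p\ge N_0$, then $s_0^+>s_0^+-s_0^-=2p-N_0\ge p$. This would give $g\ge p(X+x_0^+)\ge50N_0^2>n\tau$. Hence $0<p<N_0$.

Put $D_l=N_{l+1}-\xi_{l+1}$, so that $x_l^++x_l^-=100D_l$. We claim that

$$\sum_{l=0}^{d-1}\frac1{D_l}\le8. \tag{9}$$

Positivity in (8) shows that $\xi_l$ is decreasing in $l$ and that $D_l>\xi_{l+2}\ge\frac14$ for $l<d$. Call $l<d$ exceptional if $D_l<N_{l+2}$, or equivalently $\xi_{l+1}>N_{l+2}$. If $l<l'$ are successive exceptional indices, then

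$$D_l>\xi_{l+2}\ge\xi_{l'+1}>N_{l'+2}.$$

The last exceptional index, if there is one, contributes at most 4 to (9). All other indices together contribute at most $\sum_{l<d}1/N_{l+2}<4$. This proves the claim.

Let $T_l(t)=\min\{t,N_l-t\}$. Then

$$0<T_l(p_l)-p_{l+1}=\min\{s_l^+,s_l^-\}\le\frac4{100D_l}.$$

Each $T_l$ is 1-Lipschitz on the real line. For $l<d$ it maps $[0,N_l]$ onto $[0,N_{l+1}]$ and preserves the distance to the even integers. Thus $T_{d-1}\circ\dots\circ T_0(p)=\operatorname{dist}(p,2\mathbb Z)$, and (9) gives

$$|p_d-\operatorname{dist}(p,2\mathbb Z)|\le0.32<\tfrac13. \tag{10}$$

We have $s_d^+-s_d^-=2p_d-1$ and $x_d^++x_d^-=25$. If $p$ is odd, (10) gives $s_d^+>\frac13$. If $p$ is even, it gives $s_d^->\frac13$, so $x_d^-<6$ and $x_d^+>19$. This is (B).

For (A), the definitions of the slacks and (8) give the identity

$$(x_l^++x_l^-)(p_l-\xi_l)=(x_l^+-x_l^-)(p_{l+1}-\xi_{l+1})+x_l^+s_l^+-x_l^-s_l^-.$$

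Consequently

$$|p_l-\xi_l|\le|p_{l+1}-\xi_{l+1}|+\frac{2}{100D_l}.$$

By (10) and (8), $-\frac13<p_d<\frac43$ and $\frac14<\xi_d<\frac34$. Using (9) once more, we obtain $|p-\xi_0|\le\frac{13}{12}+0.16<2$. □

We can now state the lower bound.

**Theorem 2.5.** Let $\tau\ge1$, $\nu\ge0$ and $10^7(1+\nu)^2\le n\tau\le2^n$. There are a problem with $n$ variables and $m\le1+\frac12\log_2(n\tau)$ equality constraints, and a point $z^0\in\mathcal N_\infty^-(1/\tau)$, such that every $\nu$-monotone path $z^0,\dots,z^K$ in $\mathcal F^0$ with $g(z^K)\le g(z^0)/2$ has

$$K\ge\frac{n\tau}{307200\,(1+\nu)^2}.$$

If in addition $\tau\le n$ and $n\tau\ge10^7(1+\nu)^4$, one can take $m=3$. The problems and starting points do not depend on $\nu$.

*Proof.* We have $hH=\sqrt{n\tau}/(20(1+\nu))>48$. The first assertion thus follows from Lemmas 2.2 and 2.4. Under the additional assumptions $h\sqrt H>8$, that is, $hH>24\cdot\sqrt H/3$. So Lemma 2.3 may be used instead. □

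The consequences for specific algorithms are collected next.

**Corollary 2.6.** (a) Let $\tau\ge2$ and $10^7\le n\tau\le2^n$. The worst-case number of iterations in which the Adaptive Algorithm halves the gap from a point of $\mathcal N_\infty^-(1/\tau)$ lies between $n\tau/307200$ and $2n\tau$. The lower bound holds for every algorithm with monotone steps.

(b) For each $n\ge10^7$ there are a problem with $m=3$ and a point on its central path from which every algorithm with monotone steps needs at least $n/307200$ iterations to halve the gap. This covers the Adaptive Algorithm with any parameter, and the directions of [6] and [9] with any positive step sizes. From the same point, the classical long step algorithm with fixed $\sigma,\gamma\in(0,1)$ needs $\Omega(n)$ iterations.

*Proof.* Combine Theorem 2.5 with Lemma 1.1(c) and (2). For (b), apply the theorem with $\tau=1$. □

The step size estimate of [13] is also attained, up to a constant, on average. For $\tau\ge2$, a step of size $\alpha$ multiplies the gap by at most $1-\alpha/2$. The sizes of the steps completed before the gap is halved therefore sum to at most $2\log2$. In the example behind Corollary 2.6(a), their mean is $O(1/(n\tau))$.

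## 3. SHORT MONOTONE PATHS

We now show that no example can force more than $\lfloor n\tau\rfloor+1$ monotone steps, however small the required gap is. We split the vector of products into a part that shrinks uniformly and a reserve that pays for the negative components of $\Delta x\Delta s$ in later steps. The reserve depends on the path and the path depends on the reserve, so we obtain both from a fixed point.

**Lemma 3.1.** Let $z^0\in\mathcal N_\infty^-(1/\tau)$ and $G=g(z^0)$. Suppose that numbers $\delta_k\in(0,1)$, $a_k\ge0$ and $\rho_k\ge0$ satisfy $\rho_0<1/(n\tau)$, $\rho_K=0$ and

$$(1+a_k)\rho_k\ge(1-\delta_k)^2\Big(1+\frac{a_k^2}4\Big)\rho_{k+1}+\delta_k^2,\qquad k=0,\dots,K-1. \tag{11}$$

Put $t_0=1$ and $t_{k+1}=(1-\delta_k)^2t_k$. Then there are points $z^1,\dots,z^K\in\mathcal F^0$ and vectors $u>0$ and $r^k\ge0$ such that

$$x^ks^k=t_ku+r^k,\qquad e^Tr^k\le\rho_kt_kG\qquad(0\le k\le K), \tag{12}$$

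and the steps $\Delta z^k=z^{k+1}-z^k$ satisfy

$$s^k\Delta x^k+x^k\Delta s^k\le a_kr^k-(t_k-t_{k+1})u. \tag{13}$$

*Proof.* Put

$$\eta_k=G\big(t_k\delta_k^2+t_{k+1}\rho_{k+1}a_k^2/4\big)>0.$$

Let $\mathcal E$ be the compact convex set of tuples $f=(f^0,\dots,f^{K-1})$ with $f^k\in R^n_+$ and $e^Tf^k\le\eta_k$. For $f\in\mathcal E$ define

$$r^K=0,\qquad r^k=\frac{r^{k+1}+f^k}{1+a_k},\qquad u=x^0s^0-r^0,\qquad w^k=t_ku+r^k.$$

Backward induction with (11) gives $e^Tr^k\le\rho_kt_kG$. In particular $e^Tr^0<G/(n\tau)\le\min_ix_i^0s_i^0$, so $u>0$ and $w^k>0$.

Let $z^k$ be the point of $\mathcal F^0$ with products $w^k$. It depends continuously on $f$, and for $k=0$ it is the given point. Set $\hat f^k=\max\{-\Delta x^k\Delta s^k,0\}$ componentwise. The map

$$f\mapsto\Big(\frac{\eta_k\hat f^k}{\max\{\eta_k,e^T\hat f^k\}}\Big)_{k=0}^{K-1}$$

is continuous from $\mathcal E$ to $\mathcal E$. By Brouwer's theorem it has a fixed point, which we use from now on.

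Fix $k$ and let $I=\{i:\Delta x_i^k\Delta s_i^k>0\}$. For $i\in I$ we have $f_i^k=0$, and hence $r_i^k=r_i^{k+1}/(1+a_k)$. For these indices,

$$\begin{aligned}\Delta x_i^k\Delta s_i^k&=w_i^k+w_i^{k+1}-x_i^ks_i^{k+1}-x_i^{k+1}s_i^k\\
&\le\Big(\sqrt{w_i^k}-\sqrt{w_i^{k+1}}\Big)^2\\
&\le\big(\sqrt{t_k}-\sqrt{t_{k+1}}\big)^2u_i+\Big(\sqrt{r_i^k}-\sqrt{r_i^{k+1}}\Big)^2\\
&\le t_k\delta_k^2u_i+\frac{a_k^2}4r_i^{k+1}.\end{aligned}$$

The three inequalities follow, in order, from the arithmetic-geometric mean inequality, the triangle inequality in the plane, and $1-(1+a)^{-1/2}\le a/2$.

As in [8], orthogonality of $\Delta x^k$ and $\Delta s^k$ lets us bound the negative components by the positive ones. Since $e^Tu\le G$,

$$e^T\hat f^k=\sum_{i\in I}\Delta x_i^k\Delta s_i^k\le\eta_k.$$

The fixed point equation therefore says that $f^k=\hat f^k$. Finally,

$$s^k\Delta x^k+x^k\Delta s^k=w^{k+1}-w^k-\Delta x^k\Delta s^k=a_kr^k-(t_k-t_{k+1})u-(f^k+\Delta x^k\Delta s^k),$$

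and the last bracket is nonnegative. □

Two choices of the parameters give the upper bounds.

**Theorem 3.2.** Let any problem satisfying the IPC be given, and let $\tau\ge1$, $z^0\in\mathcal N_\infty^-(1/\tau)$ and $\epsilon>0$.

(a) There is a monotone path from $z^0$ with $\lfloor n\tau\rfloor+1$ steps whose final gap is at most $\epsilon$.

(b) For every $\nu\ge0$ there is a $\nu$-monotone path from $z^0$ with $O\big(n\tau/(1+\nu)^2+\log(2+\nu)\big)$ steps whose final gap is at most $\epsilon$. The implied constant is absolute.

*Proof.* (a) Let $K=\lfloor n\tau\rfloor+1$. Take $a_k=0$ and $\rho_k=1/(K-k)$ for $k<K$, and $\rho_K=0$. Take $\delta_k=1/(K-k)$ for $k<K-1$, and choose $\delta_{K-1}<1$ so close to 1 that $t_KG\le\epsilon$.

Condition (11) is clear for $k=K-1$. For $j=K-k\ge2$ it is the identity

$$\frac1j=\Big(1-\frac1j\Big)^2\frac1{j-1}+\frac1{j^2}.$$

Also $\rho_0<1/(n\tau)$, so Lemma 3.1 applies. The steps are monotone by (13), and $g(z^K)\le t_KG$ by (12).

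(b) A monotone step is $\nu$-monotone, so by (a) we may assume $\nu>1$. We choose the parameters backwards from the end. For the last 64 steps we use the formulas of (a), which give $\rho_{K-64}=1/64$. As long as $\rho_{k+1}>1/(2n\tau)$, we add a preceding step with

$$a_k=\min\Big\{1,\frac{\nu^2\rho_{k+1}}{64}\Big\},\qquad\delta_k=\frac12\sqrt{a_k\rho_{k+1}},\qquad\rho_k=\frac{\rho_{k+1}}{1+a_k/3}.$$

The right side of (11) is then at most $(1+a_k/2)\rho_{k+1}$. So (11) holds, because $(1+a/2)(1+a/3)\le1+a$ on $[0,1]$.

An added step with $a_k=1$ multiplies $1/\rho$ by $4/3$ and occurs only while $1/\rho\le\nu^2/64$. Every other added step increases $1/\rho$ by $\nu^2/192$. Hence

$$K\le384n\tau/\nu^2+O(\log(2+\nu)).$$

Apply Lemma 3.1. As in (a), the last 64 steps are monotone and the final gap is at most $\epsilon$. It remains to check (3) for an added step. By (12) and (13), its left side is at most $a_k$.

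Put $U=e^Tu\ge(1-\rho_0)G\ge G/2$. Since $\delta_k\le1/16$, we have $a_k\rho_k\le4\delta_k^2\le\delta_k/4$. Summing the components of (13) and (12) gives

$$g(z^k)-g(z^{k+1})\ge t_k(\delta_kU-a_k\rho_kG)\ge\tfrac12t_k\delta_kU,\qquad g(z^k)\le2t_kU.$$

The right side of (3) is therefore at least $\nu\delta_k/4$. This is at least $a_k$, since $\nu^2\delta_k^2/16=a_k\nu^2\rho_{k+1}/64\ge a_k^2$. □

If we take $K=\lceil2n\tau\rceil$ in the proof of (a), then $u\ge x^0s^0/2$ and $g(z^k)\le2t_kG$. All iterates then lie in $\mathcal N_\infty^-(1/(4\tau))$. The segments between them need not, so there is no conflict with [2].

The two theorems together determine the worst case.

**Corollary 3.3.** Let $n\ge2$, $1\le\tau\le2^n/n$, $\nu\ge0$, $(1+\nu)^2\log(2+\nu)\le n\tau$ and $0<\zeta\le\frac12$. Consider the least number of $\nu$-monotone steps that reduce the gap to at most $\zeta$ times its initial value. Its maximum over all problems with $n$ variables and all starting points in $\mathcal N_\infty^-(1/\tau)$ is

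$$\Theta\Big(\frac{n\tau}{(1+\nu)^2}\Big),$$

with constants independent of $n$, $\tau$, $\nu$ and $\zeta$.

*Proof.* Use Theorems 2.5 and 3.2. If $n\tau<10^7(1+\nu)^2$, the lower bound holds because at least one step is needed. □

## 4. CONCLUDING REMARKS

For $2\le\tau\le2^n/n$, the factor $n\tau$ in the complexity of the Adaptive Algorithm is exact up to a constant. No change of the barrier parameter, direction, step size or neighborhood improves its order for the same starting points, as long as the steps remain monotone. Our constants are large, and the results concern the worst case only.

Faster methods, such as that of Ai and Zhang [1], aim some products upwards. Theorem 2.5 with $\tau=1$ shows that this is necessary. A feasible method that always halves the gap from a central point in $O(\sqrt n)$ steps can satisfy (3) throughout only if $\nu=\Omega(n^{1/4})$.

By Theorem 3.2, monotonicity alone does not force the logarithmic factor in the iteration bound. We leave open whether the Adaptive Algorithm itself can need order $n\tau\log(g(z^0)/\epsilon)$ iterations when both $\tau$ and the logarithm are large.

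## REFERENCES

[1] W. Ai and S. Zhang: An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. SIAM J. Optim. *16* (2005), 400–417.

[2] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. *2* (2018), 140–178.

[3] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh: Interior point methods are not worse than Simplex. arXiv:2206.08810.

[4] A. Ben-Tal and A. Nemirovski: On polyhedral approximations of the second-order cone. Math. Oper. Res. *26* (2001), 193–205.

[5] A. Deza, E. Nematollahi, and T. Terlaky: How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. Math. Program. *113* (2008), 1–14.

[6] B. Jansen, C. Roos, and T. Terlaky: A polynomial primal-dual Dikin-type algorithm for linear programming. Math. Oper. Res. *21* (1996), 341–353.

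[7] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Lecture Notes in Computer Science 538. Springer, Berlin 1991.

[8] S. Mizuno, M. J. Todd, and Y. Ye: On adaptive-step primal-dual interior-point algorithms for linear programming. Math. Oper. Res. *18* (1993), 964–981.

[9] R. D. C. Monteiro, I. Adler, and M. G. C. Resende: A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. Math. Oper. Res. *15* (1990), 191–214.

[10] M. Mut and T. Terlaky: A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee-Minty cubes. Optimization Online, 2014.

[11] M. J. D. Powell: On the number of iterations of Karmarkar's algorithm for linear programming. Math. Program. *62* (1993), 153–197.

[12] C. Roos, T. Terlaky, and J.-Ph. Vial: Interior Point Methods for Linear Optimization. Second edition. Springer, New York 2005.

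[13] M. Salahi: An adaptive long step interior point algorithm for linear optimization. Kybernetika *46* (2010), 722–729.

[14] M. J. Todd and Y. Ye: A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Ann. Oper. Res. *62* (1996), 233–252.

[15] D. Yarotsky: Error bounds for approximations with deep ReLU networks. Neural Networks *94* (2017), 103–114.
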